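# Fully connected committee machines approach the Shannon bound with a polynomial-time encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy compression of unbiased Boolean messages is studied for decoders with one hidden layer of $K$ sign units, where $K$ is large and fixed and the input dimension tends to infinity. For the fully connected committee machine with equal votes, no thresholds and random $\pm1$ inputs, we construct a polynomial-time encoder whose rate is within any prescribed factor $1+\epsilon$ of the rate distortion function. The codeword consists of the digits of multi-bit weights. At zero distortion the method stores order $\ln K$ random patterns per real weight, which is the largest possible order. For Gaussian inputs, with thresholds and weighted votes allowed, the same rate is reached and order $\ln\ln K$ patterns per weight are stored. The proofs do not use replicas.

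## I. INTRODUCTION

Statistical mechanics has suggested many codes whose typical performance reaches the limits of information theory. In lossy compression such a code is specified by its decoder, and the encoder has to solve a random optimization problem. Polar codes reach the limit with an efficient encoder [1], and spatially coupled sparse codes approach it in simulations [2].

Perceptrons give another family of decoders, in which the weights serve as the codeword. Replica calculations indicate that a nonmonotonic perceptron attains the Shannon bound [3]. Mimura and Okada [4] considered monotonic hidden units. In the replica symmetric theory they found that a parity tree attains the bound, whereas a committee tree misses it however many hidden units it has. Trees with nonmonotonic units were treated in [5]. These results assume exhaustive search. Reference [4] closes by asking for polynomial-time encoders, for the effect of the number of hidden units on them, and for an achievability proof without replicas. Belief propagation encoders were later tested numerically [6,7].

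Encoding with such a decoder is the same task as fitting random labels. For one hidden layer of $K$ threshold units, counting allows at most about $\log_2K$ patterns per weight [8], and replica calculations for the fully connected committee machine give order $\sqrt{\ln K}$ [9]. Efficient constructions for one hidden layer, from Baum's [10] to those for rectified linear units [11,12], store a bounded number of patterns per weight. Unbounded ratios are known for specially constructed inputs [13,14] and for deep rectified networks [15]. To our knowledge, no polynomial-time algorithm was known to achieve an unbounded ratio with one hidden layer and random inputs.

We address both problems with committee machines whose hidden units share their inputs and whose weights have several bits. For large fixed $K$, a polynomial-time encoder comes arbitrarily close to the Shannon bound. With $\pm1$ inputs and a plain majority vote it stores order $\ln K$ patterns per weight. With Gaussian inputs, thresholds and weighted votes it stores order $\ln\ln K$.

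The encoder uses incremental message passing, which was developed for spin glasses [16,17] and perceptrons [18–20]. Pairing hidden units into thin windows is due to Baum [10]. The new step is to make the width of each window depend on the pattern, uniformly on a logarithmic scale. Successive digits of one weight vector then encode different patterns, and we show that almost no information is lost in doing so.

## II. LOSSY COMPRESSION

The source message $\mathbf y=(y^1,\dots,y^M)$ is uniform on $\{1,-1\}^M$. An encoder maps it to a codeword of $L$ bits, from which a decoder produces $\hat{\mathbf y}\in\{1,-1\}^M$. The rate is $L/M$, and the distortion is the fraction of indices with $\hat y^\mu\ne y^\mu$. For $0\le D<1/2$, the least rate at which distortion $D$ is achievable is [21]

$$R(D)=1-h_2(D), \tag{1}$$

where $h_2$ is the binary entropy function. We write $I_D=R(D)\ln2$.

## III. COMPRESSION USING COMMITTEE MACHINES

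The encoder and the decoder share independent random inputs $\mathbf x^1,\dots,\mathbf x^M\in\mathbb R^d$, which are independent of $\mathbf y$. The fully connected committee machine, with $K$ odd, is

$$\hat y^\mu=\operatorname{sgn}\Big(\sum_{l=1}^K\operatorname{sgn}(\mathbf w_l\cdot\mathbf x^\mu)\Big). \tag{2}$$

Allowing thresholds and weighted votes gives

$$\hat y^\mu=\operatorname{sgn}\Big(\sum_{l=1}^Ka_l\operatorname{sgn}(\mathbf w_l\cdot\mathbf x^\mu+w_{l0})\Big). \tag{3}$$

We put $N=Kd$ and $M=\lfloor\alpha N\rfloor$, so that $\alpha$ is the number of patterns per weight. "With high probability" refers to $d\to\infty$ with $K$ and $\alpha$ fixed.

Our algorithms are randomized. An operation is a real arithmetic operation, a random draw, or an evaluation of a fixed function that does not depend on $d$. Constants in running times depend on $K$, $D$ and $\epsilon$. The encoder and the decoder also share a random rounding offset, called the dither, which is independent of the message.

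**Theorem 1.** *Let the inputs be uniform on $\{1,-1\}^d$. For $0\le D<1/2$ and $\epsilon>0$ there are $c_0>0$ and $K_0$ such that, for every odd $K\ge K_0$, the following holds for some $\alpha\ge c_0\ln K$.*

*(a) An algorithm using $O(d^3)$ operations finds, with high probability, a machine (2) with distortion at most $D$. For $D=0$ every pattern is stored.*

*(b) If $D>0$, it uses $O(d^2)$ operations, and the machine is determined by the dither and a codeword of at most $(1+\epsilon)R(D)M$ bits.*

**Theorem 2.** *Let the inputs be standard Gaussian. For $0\le D<1/2$, $\epsilon>0$ and all sufficiently large $K$, statements (a) and (b) hold for the machine (3), for some*

$$\alpha\ge\frac{1-\epsilon}{6R(D)}\log_2\ln K. \tag{4}$$

The rate in (b) is optimal up to the factor $1+\epsilon$, by (1).

The order of $\alpha$ in Theorem 1 is also optimal, by the counting argument of [8]. One unit realizes at most $(eM/d)^d$ sign vectors [22], and each reproduced message is within distortion $D$ of a fraction at most $2^{-MR(D)}$ of all messages. Success therefore requires $\alpha R(D)\le\log_2(e\alpha K)$. Thus, for $\pm1$ patterns, both the storage capacity of (2) and the capacity attainable in polynomial time are of order $\ln K$.

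There are two further consequences.

- On finitely many nonzero fields, a sign unit equals a difference of two rectified linear units plus a constant. Both storage results therefore hold, up to a factor of about two, for one hidden layer of rectified units with biases.
- For large $d$, Theorem 1 gives a set of $M$ Boolean inputs on which (2) realizes more than $2^{M-1}$ labelings. By Sauer's lemma [22], its Vapnik–Chervonenkis dimension on Boolean inputs is at least $M/2$, which is of order $N\ln K$. The superlinear bounds of [13] and [14] use two hidden layers and real inputs, respectively.

## IV. ANALYTICAL EVALUATION

### A. Training a module

Let $z=\mathbf w\cdot\mathbf x$ and $b>0$. Let $\lambda$ be an affine function of a few other input coordinates, which we call the address. The pair of units

$$\operatorname{sgn}(z-\lambda)-\operatorname{sgn}(z-(1+b)\lambda) \tag{5}$$

vanishes if $|z|<|\lambda|$. For $\lambda>0$ it is twice the indicator of the window $\lambda\le z<(1+b)\lambda$. A large $|\lambda|$ therefore switches the pair off, and a small $\lambda$ sets the width of its window.

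A module consists of $k$ pairs with a common function $\lambda$ and alternating signs. On a pattern with $\lambda^\mu>0$ it outputs $2V^\mu$, where

$$V^\mu=\sum_{l=1}^k(-1)^l\,\mathbf 1\{\lambda^\mu\le\mathbf w_l\cdot\mathbf x^\mu<(1+b_l)\lambda^\mu\}. \tag{6}$$

For an integer $J$ and $\eta>0$, define the levels

$$\Lambda_j=J^{-1}\big[e^{-j\eta},\,e^{-(j-1)\eta}\big),\qquad j=1,\dots,J. \tag{7}$$

**Proposition 1.** *For $0\le D<1/2$ and $0<\epsilon<1$ there are $\eta>0$ and $J_0$ such that the following holds for every $J\ge J_0$ and every even $k\ge2^J$.*

*Let $(\lambda^\mu,y^\mu,\mathbf x^\mu)$, $\mu\le m$, be i.i.d. triples with independent components. Suppose that $\lambda^\mu$ has a fixed law giving mass $1/J$ to each $\Lambda_j$, that $y^\mu$ is a uniform sign, and that $\mathbf x^\mu\in\mathbb R^n$ has i.i.d. uniform $\pm1$ or standard Gaussian entries. Let $n\to\infty$ and $m/n\to\rho>0$, with*

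$$\rho I_D\le(1-\epsilon)kJ\eta. \tag{8}$$

*Then there are constants $b_l\in(0,1]$ and an algorithm using $O(mn)$ operations whose output $\mathbf w_1,\dots,\mathbf w_k$ has these properties with high probability.*

*(i) Each $\mathbf w_l$ has norm at most $2$, and is determined by the dither and $n(J\eta/\ln2+2\log_2J+4)$ bits.*

*(ii) If $D>0$, then $y^\mu V^\mu\ge1$ for all but $Dm$ patterns.*

*(iii) If $D=0$, then $\sum_\mu(1-y^\mu V^\mu)_+\le mk^{-1/5}$.*

The proof is given in Appendices A and B. The few errors left by (iii) are removed by a standard neighborliness property of random polytopes [23], which is derived in Appendix C.

**Lemma 1.** *There is an absolute constant $c_1>0$ with the following property. Fix $K\ge3$, take $M$ inputs in $\mathbb R^n$ of either kind with $n\le M\le K^2n$, and put $S=\lfloor c_1n/\ln K\rfloor$. With high probability, every set of at most $S$ inputs is strictly separated from all the others by an affine hyperplane, which can be found in $O(Mn^2)$ operations.*

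It remains to divide the patterns among modules so that each module sees all levels equally often. It suffices to prove the theorems with a constant multiple of $\epsilon$ in place of $\epsilon$. In the next two subsections, $o(\cdot)$ refers to $K\to\infty$.

### B. Compression with binary inputs

We prove Theorem 1. Multiply each input and its label by the first coordinate of that input. The first coordinate becomes $1$, while the other coordinates and the labels remain independent uniform signs. The machine (2) is odd in its input when no field vanishes, and the dither will ensure this almost surely. We may therefore use thresholds, and absorb the sign of a unit into its weights.

Let $J=2^r$ be the power of two with $\frac14\log_2K<J\le\frac12\log_2K$. The next $J$ coordinates, written as bits, form the address $\mathbf u$. The remaining $n=d-J-1$ coordinates are the inputs of Proposition 1.

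We use Lupanov's partition of the cube into Hamming spheres [24]. Label the $J$ positions by the elements of $\mathbb F_2^r$. Call $\mathbf o\in\{0,1\}^J$ a center if the labels of its nonzero positions sum to zero. There are $Q=2^J/J$ centers. Every address is at distance one from exactly one center, obtained by flipping the position whose label equals the label sum of the address.

Give each center a module, with

$$\lambda_{\mathbf o}(\mathbf u)=\sum_{j=1}^J\frac{e^{-j\eta}}J\,(u_j\oplus o_j)+n\Big(\sum_{j=1}^J(u_j\oplus o_j)-1\Big). \tag{9}$$

This is affine in $\mathbf u$. On the sphere around $\mathbf o$ it takes one value in each level, with equal probabilities. Elsewhere $|\lambda_{\mathbf o}|\ge n$, while $|\mathbf w_l\cdot\mathbf x|\le2\sqrt n$, so the module outputs exactly zero.

Set

$$k=2\lfloor K/(8Q)\rfloor,\qquad\rho=(1-\epsilon)kJ\eta/I_D,\qquad\alpha=Q\rho/K.$$

For large $K$ we have $k\ge2^J>K^{1/4}$ and $\alpha\ge c_0\ln K$. Condition on the assignment of patterns to spheres, and apply Proposition 1 to each module. The modules use at most $K/2$ units. The units left over at the end are odd in number, and we make them constants with sum $1$. The total vote on pattern $\mu$ is then $2V^\mu+1$, where $V^\mu$ belongs to its own module. This has the correct sign whenever $y^\mu V^\mu\ge1$.

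For $D>0$, property (ii) gives the distortion. By (i), the codeword length is

$$Qkn\Big(\frac{J\eta}{\ln2}+2\log_2J+4\Big)\le\frac{1+o(1)}{1-\epsilon}R(D)M. \tag{10}$$

For $D=0$, call $(1-y^\mu V^\mu)_+$ the deficit of pattern $\mu$. For each label $y$ and each $i=1,\dots,k+1$, split the patterns with label $y$ and deficit at least $i$ into groups of size at most $S$. By (iii), the total number of groups is at most

$$Mk^{-1/5}/S+2(k+1)=o(K).$$

By Lemma 1, one separating unit and one constant unit add $2y$ to the vote on a group and zero on every other pattern. Doing this for every group removes all deficits. This proves Theorem 1. ∎

### C. Compression with Gaussian inputs

We prove Theorem 2. An affine function of a Gaussian address is not spread evenly over the levels. Each module will therefore serve only a small part of the region in which it is switched on. Modules with larger votes override it on the rest.

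Take $D'=0$ if $D=0$. Otherwise take $0<D'<D$ with $I_{D'}\le(1+\epsilon)I_D$. We apply Proposition 1 with $D'$. The address $u$ is the first coordinate, $n=d-1$, and $P$ denotes the law of $u$. Put

$$J=\Big\lfloor\frac{\ln\ln K}{3\eta}\Big\rfloor,\qquad\Theta=4\sqrt{\ln K},\qquad\beta=\frac{\eta e^{-J\eta}}{4\Theta}\ge\frac\eta{16}(\ln K)^{-5/6}. \tag{11}$$

Divide $[-\sqrt{\ln K},\sqrt{\ln K}]$ into $O(\ln K)$ intervals, on each of which the Gaussian density varies by a factor at most two. They form generation zero. An interval $I$ of any generation is discarded if $P(I)<K^{-1/4}$. Otherwise it is processed as follows.

1. Let $\lambda_I$ be the increasing affine map from $I$ onto $[-\Theta,\Theta]$.
2. Each $\Lambda_j$ has length at least $\eta e^{-J\eta}/J$, so its preimage has mass at least $\beta P(I)/J$. Choose a subinterval of exactly this mass in each preimage, and let $A_I$ be their union.
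3. The components of $I\setminus A_I$, at most $J+1$ in number, enter the next generation.

Stop after $\lceil3\beta^{-1}\ln\ln K\rceil$ generations. The total number of intervals is

$$\exp O\big((\ln K)^{5/6}(\ln\ln K)^2\big)=K^{o(1)}.$$

The sets $A_I$ are disjoint. The intervals surviving all generations have mass at most $(\ln K)^{-3}$. The discarded intervals and the two tails have mass at most $K^{-1/4+o(1)}$.

Set $\alpha=(1-\epsilon)^2J\eta/(2I_{D'})$, which gives (4) after adjusting $\epsilon$. Give each processed interval a module with function $\lambda_I$. Its number of pairs $k_I$ is the least even integer that is at least $(1-\epsilon)KP(A_I)/2$. Then $k_I\ge\sqrt K\ge2^J$, and (8) holds with $\rho=\alpha KP(A_I)$. Train this module on the patterns whose address lies in $A_I$. The modules use at most $(1-\epsilon)K+K^{o(1)}$ units in all.

Multiply the votes of generation $i$ by $(2K)^i$. Consider a pattern with address in $A_I$, where $I$ has generation $i$. The ancestors of $I$ contribute at most $K(2K)^{i-1}$ in modulus, so they cannot overturn a nonzero vote of $I$.

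Every other module has $|\lambda|\ge\Theta$ at this address. Given all addresses, its weights are independent of the remaining coordinates of this pattern. When their norms are at most $2$, each of its pairs is nonzero with probability at most $2e^{-\Theta^2/8}=2K^{-2}$. By the law of large numbers for each module, such pairs affect a fraction at most $3/K$ of the patterns, with high probability.

The distortion is therefore at most $D'+2(\ln K)^{-3}$ for large $K$. If $D>0$, this is below $D$, and summing (i) over the modules gives the rate as in (10).

If $D=0$, split the wrong patterns by label into groups of size at most $S$. There are at most $2M(\ln K)^{-3}/S+2=o(K)$ groups. Correct each by Lemma 1 as before, with a vote exceeding the sum of all module votes. Unused units receive vote zero. This proves Theorem 2. ∎

## V. DISTRIBUTION OF SCALES

We now interpret condition (8). Nothing in this section is used in the proofs.

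The encoder fixes a weight vector from its leading digits downward. Reducing the remaining uncertainty of the fields by a factor $e$ supplies $n$ nats. Whether a field lies in a window of width $c$ is decided mainly while this uncertainty is comparable to $c$. If all patterns had the same width, they would all draw on the same few digits. With the levels (7), the demand is spread evenly over a logarithmic range $J\eta$. The module then supplies $knJ\eta$ nats, and (8) compares this with Shannon's requirement $mI_D$.

For a single pair, the resulting random landscape has logarithmic correlations. Such landscapes are known to form the boundary between one-step and continuous replica symmetry breaking [25].

Reference [4] associated optimal codes with a vanishing overlap between codewords. Here thin windows make the outputs of a pair almost uncorrelated for two weight vectors that are not very close. The correlation is nevertheless lost gradually over many scales, and the encoder can follow it.

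The address weights in (9) are much larger than the other weights, so the hidden fields are far from Gaussian. The machines of Theorem 1 are thus outside the Gaussian description of the fields on which the estimate $\sqrt{\ln K}$ of [9] rests.

## VI. CONCLUSION

For unbiased Boolean messages and large fixed $K$, one hidden layer of monotonic units approaches the Shannon bound with a polynomial-time encoder. With $\pm1$ inputs, the ordinary fully connected committee machine can be trained in polynomial time to a constant fraction of its capacity, which is of order $\ln K$.

The construction needs shared inputs and multi-bit weights, so it does not apply to the binary trees of [4]. The constants have not been optimized, and the required $K$ is far beyond practical values. The best constant in Theorem 1 remains open. We also do not know whether $\ln\ln K$ can be improved in polynomial time for Gaussian inputs.

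## APPENDIX A: INCREMENTAL MESSAGE PASSING

We use the state evolution theorem, which originates in [26]. The following is a special case of the universal version for rectangular matrices in [27].

*Let $X$ be $m\times n$ with i.i.d. uniform $\pm1$ or standard Gaussian entries, and let $m/n\to\rho\in(0,\infty)$. Let the rows and the columns carry i.i.d. bounded side vectors $\zeta$ and $e$, independent of $X$. Take finitely many Lipschitz functions $U_j(\zeta,G_1,\dots,G_{j-1})$ and $W_j(e,z_1,\dots,z_j)$. Define centered Gaussian sequences, independent of the side vectors, recursively by*

$$E\,z_iz_j=\rho\,E\,U_iU_j,\qquad E\,G_iG_j=E\,W_iW_j,$$

*and assume that both covariance matrices are nonsingular. Applying the functions coordinatewise, iterate*

$$\mathbf z_j=\frac{X^{\mathsf T}\mathbf U_j}{\sqrt n}-\rho\sum_{i<j}E\Big[\frac{\partial U_j}{\partial G_i}\Big]\mathbf W_i,\qquad
\mathbf G_j=\frac{X\mathbf W_j}{\sqrt n}-\sum_{i\le j}E\Big[\frac{\partial W_j}{\partial z_i}\Big]\mathbf U_i. \tag{A1}$$

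*Then the empirical laws of $(\zeta,\mathbf G_1,\mathbf G_2,\dots)$ and $(e,\mathbf z_1,\mathbf z_2,\dots)$ converge in probability, in quadratic Wasserstein distance, to the laws just defined.*

We need the following incremental form, which is of the type used in [18,19].

**Lemma 2.** *Let $G_1,G_2,\dots$ be independent standard Gaussians, independent of $\zeta$. Let $h_0=0$. Let $h_j(\zeta,G_1,\dots,G_j)$ be finitely many Lipschitz functions with $Eh_ih_j=0$ for $i\ne j$ and $\rho Eh_j^2\le1$. Then $O(mn)$ operations produce vectors $\mathbf r_j\in\mathbb R^n$ and $\mathbf G_j\in\mathbb R^m$ such that*

$$X\mathbf r_j=\mathbf G_j+\mathbf h_{j-1}. \tag{A2}$$

*In probability, $\mathbf r_i\cdot\mathbf r_j\to\delta_{ij}$, and the empirical law of the rows converges to that of $(\zeta,G_1,G_2,\dots)$. If $h_{j-1}=0$, then $\sqrt n\,\mathbf r_j$ is a fresh vector of independent uniform variables on $[-\sqrt3,\sqrt3]$.*

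*Proof.* Let the $e_j$ be independent and uniform on $[-\sqrt3,\sqrt3]$. If $Eh_{j-1}^2>0$, take

$$U_j=h_{j-1},\qquad W_j=z_j+(1-\rho Eh_{j-1}^2)^{1/2}e_j.$$

Otherwise take $W_j=e_j$, and let $U_j$ be a fresh random sign appended to $\zeta$. By induction, the $z_j$ have a positive diagonal covariance and the $G_j$ have identity covariance. With $\mathbf r_j=\mathbf W_j/\sqrt n$, the second equation of (A1) is (A2). ∎

## APPENDIX B: PROOF OF PROPOSITION 1

We first specify the desired law of the $k$ indicators in (6) for one pattern. We then realize this law one pair at a time.

Put $\delta=\epsilon/10$ and $\kappa(r)=2\sin^2r/(\pi r)$. The function $a\mapsto\kappa(e^a)$ is continuous, is at most $e^{-|a|}$, and has integral one. Choose $\eta\le1/100$ so that its upper Riemann sum is at most $1+\delta$ on every grid of spacing $\eta$. Since each level has mass $1/J$,

$$E_\lambda\,\kappa(r\lambda)\le\frac{1+\delta}{J\eta}\qquad\text{for all }r>0. \tag{B1}$$

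Below, $C$ depends only on $D$ and $\epsilon$. The symbol $o(1)$ refers to $J\to\infty$, uniformly in $k\ge2^J$, $l$, $\lambda$ and $y$. The letter $G$ denotes a standard Gaussian. Put $v_*=e^{-2J\eta}J^{-4}$. For large $J$,

$$k^{-2\eta}\le\lambda\le1/J,\qquad v_*\ge k^{-4\eta},\qquad\sqrt{v_*}\le\lambda/J. \tag{B2}$$

### 1. The desired law of the vote

We use a discrete form of Föllmer's entropy-optimal drift [28]. The constants $b_l$ equalize its cost over the pairs, as power allocation does in sparse regression codes [29].

Choose a function $f\ge0$, with $\sqrt f$ smooth and constant near each of $\pm\infty$, such that

$$Ef(G)=1,\qquad Ef(G)\ln f(G)\le(1+\delta)I_D.$$

If $D>0$ we also require $E[f(G)\mathbf 1\{G\le0\}]<D$. If $D=0$ we require $f=0$ on $(-\infty,0]$. Such an $f$ is obtained by smoothing and normalizing the step function with values $2D''$ and $2(1-D'')$, where $D''$ is slightly below $D$, or is zero if $D=0$. Since $\sqrt f$ is Lipschitz, $f'^2\le C_0f$ for some $C_0$.

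For $t<1$, let

$$F(t,z)=Ef(z+\sqrt{1-t}\,G),\qquad\Gamma(t)=E\Big[\frac{(\partial_zF)^2}{F}(t,\sqrt t\,G)\Big].$$

The function $\Gamma$ is continuous, and $\Gamma\le C_0$ by the Cauchy–Schwarz inequality. Itô's formula for $F\ln F$ gives $\frac12\int_0^1\Gamma=Ef\ln f$. We can therefore choose a positive continuous function $\bar\Gamma\ge\Gamma$ on $[0,1]$ with

$$\bar\Gamma(1)\ge C_0,\qquad\bar I:=\tfrac12\int_0^1\bar\Gamma\le(1+2\delta)I_D.$$

Define $t(r)$ for $r\in[0,1]$ by $\int_0^{t(r)}\bar\Gamma=2\bar Ir$, and set

$$b_{2i-1}=b_{2i}=t'(2i/k)/\max t'.$$

Then $1/C\le b_l\le1$.

Fix $(\lambda,y)$. Let $p_l$ be the standard Gaussian measure of $[\lambda,(1+b_l)\lambda)$. Put $\sigma_l^2=p_l(1-p_l)$ and $s=(\sum_l\sigma_l^2)^{-1/2}$. By (B2),

$$\sigma_l^2=(1+o(1))\frac{b_l\lambda}{\sqrt{2\pi}},\qquad s^2\sigma_l^2=(1+o(1))\frac{t'(l/k)}k,\qquad k^{-1/2}\le s\le Ck^{-1/2+\eta}. \tag{B3}$$

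Under a reference law $P_0$, let $\psi_1,\dots,\psi_k$ be independent Bernoulli variables with means $p_l$. Put $V=\sum_l(-1)^l\psi_l$ and $Y=syV$. Since $p_{2i-1}=p_{2i}$, we have $Y=sy\sum_l(-1)^l(\psi_l-p_l)$. It has variance one, and its terms are bounded by $s=o(1)$.

The desired law $P_1$ has density proportional to $\tilde f(Y)$ with respect to $P_0$, where $\tilde f=f+s^{3/2}$. Write $F_l=E_0[\tilde f(Y)\mid\psi_1,\dots,\psi_l]$. The central limit theorem gives $F_0=1+o(1)$. For $D>0$ it also gives

$$P_1(yV\le0)=E[f(G)\mathbf 1\{G\le0\}]+o(1)<D. \tag{B4}$$

For $D=0$, the deficit vanishes unless $Y\le0$, where $\tilde f=s^{3/2}$. Hence

$$E_1(1-yV)_+\le F_0^{-1}s^{3/2}(1+1/s)<\tfrac12k^{-1/5}. \tag{B5}$$

Let $\Delta_l$ be the value of $F_l$ at $\psi_l=1$ minus its value at $\psi_l=0$. Bayes' rule gives

$$P_1(\psi_l=1\mid\psi_1,\dots,\psi_{l-1})=p_l+\sigma_l\vartheta_l,\qquad\vartheta_l=\sigma_l\Delta_l/F_{l-1}. \tag{B6}$$

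We claim that

$$|\vartheta_l|\le Ck^{-1/8},\qquad E_1\vartheta_l^2\le(1+o(1))\frac{2\bar I}k. \tag{B7}$$

Up to sign, $\Delta_l/s$ is an average of $f'$ at points within distance $s$ of $Y$, conditionally on $\psi_1,\dots,\psi_{l-1}$. Since $|(\ln\tilde f)'|\le Cs^{-3/4}$, a shift of size $s$ changes $\tilde f$ by a factor $1+o(1)$. The Cauchy–Schwarz inequality therefore yields

$$\frac{\Delta_l^2}{s^2F_{l-1}}\le C_0+o(1). \tag{B8}$$

With $F_{l-1}\ge s^{3/2}$ and (B3), this gives $\vartheta_l^2\le C/(ks^{3/2})\le Ck^{-1/4}$, which is the first claim.

For the second claim, write

$$E_1\vartheta_l^2=\frac{s^2\sigma_l^2}{F_0}\,E_0\frac{\Delta_l^2}{s^2F_{l-1}}.$$

Take any sequence of parameters with $J\to\infty$ and $t(l/k)\to t$. The centered parts of $Y$ before and after $l$ converge to independent Gaussians with variances $t$ and $1-t$.

Suppose that $t<1$. The functions $f$ and $f'$ are bounded and uniformly continuous, and $F(t,\cdot)>0$. By (B8) and bounded convergence, the last expectation tends to $\Gamma(t)$. If $t=1$, its upper limit is at most $C_0$. It is thus at most $\bar\Gamma(t(l/k))+o(1)$, uniformly. Now (B3) and the identity $t'(r)\bar\Gamma(t(r))=2\bar I$ prove (B7).

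### 2. Response and cost of one pair

Fix $l$ and $\lambda$, and let $c=b_l\lambda$ be the width of the window. Put

$$\phi=\big(\mathbf 1_{[\lambda,\lambda+c)}-p_l\big)/\sigma_l,\qquad\phi_v(z)=E\phi(z+\sqrt v\,G).$$

Differentiating the Gaussian kernel gives

$$\|\phi_v'\|_\infty\le C\sqrt c\,v^{-1},\qquad\|\phi_v''\|_\infty\le C\sqrt c\,v^{-3/2}. \tag{B9}$$

Let $B$ be a standard Brownian motion. The process $g(t)=\phi'_{1-t}(B_t)-\phi_1'(0)$ is a centered martingale with

$$\frac d{dt}Eg(t)^2=E\phi_{1-t}''(B_t)^2.$$

Put $t_*=1-v_*$, $\tau=t_*/k$ and $t_i=i\tau$. Define

$$A=\tau\sum_{i=0}^{k-1}g(t_i),\qquad\chi(\theta)=E\phi(B_1+\theta A)=E\phi_{v_*}(B_{t_*}+\theta A). \tag{B10}$$

The field of the pair will be $B_1+\theta A$, so $\chi$ is its response to the control $\theta$.

We have $\chi(0)=0$, and the martingale property gives $\chi'(0)=\tau\sum_{i<k}Eg(t_i)^2$. This is a lower Riemann sum of an increasing function. Its error is at most $\tau Eg(t_*)^2\le Ck^{-1+8\eta}$. By Itô's isometry,

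$$\int_0^{t_*}Eg(t)^2dt=E\phi_{v_*}(B_{t_*})^2-t_*\phi_1'(0)^2.$$

The last term is $O(c)$. Since conditional expectation minimizes mean square error,

$$0\le1-E\phi_{v_*}(B_{t_*})^2\le E\big(\phi(B_1)-\phi(B_{t_*})\big)^2\le C\sqrt{v_*}/c\le C/J.$$

Thus $\chi'(0)=1-o(1)$. Also $EA^2\le\chi'(0)\le1$, so (B9) gives $|\chi''|\le Ck^{6\eta}$. As $6\eta<1/9$, we conclude that

$$\chi'(\theta)=1+o(1)\qquad\text{for }|\theta|\le k^{-1/9}. \tag{B11}$$

We next show that, uniformly in $0<v\le1$,

$$E_\lambda\big[v^2E\phi_v''(B_{1-v})^2\big]\le\frac{1+\delta+o(1)}{\sqrt{1-\delta}}\,\frac1{2J\eta}. \tag{B12}$$

For $v\ge\delta$, (B9) bounds the left side by $CE\lambda\le C/J^2$, which suffices. For $v<\delta$, the density of $B_{1-v}$ is at most $(2\pi(1-\delta))^{-1/2}$. Parseval's identity gives

$$\int\phi_v''(z)^2dz=\frac1{2\pi\sigma_l^2}\int_{-\infty}^\infty4\omega^2\sin^2(c\omega/2)\,e^{-v\omega^2}d\omega.$$

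Using (B3), we obtain

$$E\phi_v''(B_{1-v})^2\le\frac{1+o(1)}{\sqrt{1-\delta}}\int_0^\infty\omega^3e^{-v\omega^2}\kappa(b_l\lambda\omega/2)\,d\omega.$$

Average over $\lambda$ with (B1), and use $\int_0^\infty\omega^3e^{-v\omega^2}d\omega=1/(2v^2)$. This proves (B12).

### 3. All pairs and the codeword

Take $\zeta=(\lambda,y)$. Give each pair its own block of $k+1$ independent Gaussians $G_{l,i}$, and order the blocks by $l$. They define the Brownian values

$$B_{t_i}=\sqrt\tau\sum_{j\le i}G_{l,j},\qquad B_1=B_{t_*}+\sqrt{v_*}\,G_{l,k+1}.$$

Let $g_l$, $A_l$ and $\chi_l$ be the corresponding quantities of the preceding subsection. Define successively

$$\theta_l=\chi_l^{-1}\big(\vartheta_l(\psi_1,\dots,\psi_{l-1})\big),\qquad Z_l=B_1+\theta_lA_l,\qquad\psi_l=\mathbf 1\{\lambda\le Z_l<(1+b_l)\lambda\}.$$

The inverse is taken on the interval in (B11). It exists by (B7), and $|\theta_l|\le(1+o(1))|\vartheta_l|$. By (B6), the conditional law of $(\psi_1,\dots,\psi_k)$ given $\zeta$ is exactly $P_1$.

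Within block $l$, put $h_{l,0}=h_{l,k}=0$ and

$$h_{l,i}=\theta_l\,\frac{t_*-t_i}{\sqrt\tau}\big(g_l(t_i)-g_l(t_{i-1})\big),\qquad1\le i<k. \tag{B13}$$

Summation by parts gives $\sqrt\tau\sum_ih_{l,i}=\theta_lA_l$. The $h_{l,i}$ are martingale differences, so they are orthogonal.

Given $\zeta$, the variable $\theta_l$ is independent of block $l$. Moreover $t_*-t_i\le1-t$ on $[t_{i-1},t_i]$. Hence (B7), (B12) and (8) give

$$\rho Eh_{l,i}^2\le\rho\,\frac{2\bar I}k\,\frac{1+\delta+o(1)}{2J\eta\sqrt{1-\delta}}\le(1-\epsilon)\frac{(1+2\delta)(1+\delta)}{\sqrt{1-\delta}}+o(1)<1 \tag{B14}$$

for $J\ge J_0$.

Now fix $J$ and $k$. Replace each $\theta_l$ by a bounded Lipschitz function of $\zeta$ and the earlier blocks that is close to it in $L^2$. The functions (B13) become Lipschitz and remain martingale differences. Each $Z_l$ changes arbitrarily little in probability. So does $\psi_l$, because $Z_l$ has a conditional density. The strict bound (B14) is therefore preserved, and so are (B4) and (B5) averaged over $\zeta$.

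Apply Lemma 2 to the whole sequence, and set

$$\mathbf w_l'=\sqrt\tau\sum_{i=1}^k\mathbf r_{l,i},\qquad\mathbf w_l=\mathbf w_l'+\sqrt{v_*}\,\mathbf r_{l,k+1}. \tag{B15}$$

Both vectors have norm below $2$ with high probability. By (A2), $\mathbf w_l\cdot\mathbf x^\mu$ is the function $Z_l$ evaluated on row $\mu$. The error indicator and the deficit are bounded functions of the row, continuous almost everywhere under the limiting law. Their empirical means therefore converge, which proves (ii) and (iii).

Finally, we generate the last term of (B15) by dithered rounding [30]. Let $\gamma=\sqrt{12v_*/n}$, and let the dither $\boldsymbol\xi_l$ be uniform on $[-\frac12,\frac12]^n$. Let $\mathbf q_l$ be the integer vector nearest to $\mathbf w_l'/\gamma+\boldsymbol\xi_l$, and put

$$\mathbf w_l=\gamma(\mathbf q_l-\boldsymbol\xi_l).$$

Given the data and all earlier steps, $\mathbf w_l-\mathbf w_l'$ is uniform on $[-\gamma/2,\gamma/2]^n$. Since $h_{l,k}=0$, this is exactly the law that Lemma 2 prescribes for $\sqrt{v_*}\,\mathbf r_{l,k+1}$.

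When $|\mathbf w_l'|\le2$, we have $\|\mathbf q_l\|_1\le2\sqrt n/\gamma+n\le n/\sqrt{v_*}$. Record the sign and the lowest $\lceil\log_2(1/\sqrt{v_*})\rceil$ bits of each coordinate, and write its remaining part in unary. This takes at most

$$n\big(\log_2(1/\sqrt{v_*})+4\big)=n\big(J\eta/\ln2+2\log_2J+4\big)$$

bits, which proves (i). ∎

## APPENDIX C: PROOF OF LEMMA 1

Let $X$ be the $M\times n$ input matrix. We use the matrix deviation inequality [31, Sec. 9.1]. For any subset $\mathcal T$ of the unit sphere of $\mathbb R^M$ and any $a\ge0$, with probability at least $1-2e^{-a^2}$,

$$\sup_{\mathbf z\in\mathcal T}\big|\,|X^{\mathsf T}\mathbf z|-\sqrt n\,\big|\le C\Big(E\sup_{\mathbf z\in\mathcal T}|\mathbf g\cdot\mathbf z|+a\Big). \tag{C1}$$

Here $\mathbf g$ is standard Gaussian and $C$ is an absolute constant.

Let $\mathcal T$ consist of the unit vectors with $\|\mathbf z\|_1\le2\sqrt S$, and put $r=\sqrt{2\ln(M/S)}$. On $\mathcal T$,

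$$|\mathbf g\cdot\mathbf z|\le2r\sqrt S+\Big(\sum_\mu(|g_\mu|-r)_+^2\Big)^{1/2}.$$

The expectation of the right side is at most $2r\sqrt S+\sqrt{2S}$. For small $c_1$, this is at most $\sqrt n/(4C)$. Taking $a=\sqrt n/(4C)$ in (C1) gives $|X^{\mathsf T}\mathbf z|\ge\sqrt n/2$ on $\mathcal T$, with high probability.

Now take a nonempty set of at most $S$ inputs. The difference between a point of its convex hull and a point of the convex hull of the other inputs is $X^{\mathsf T}\mathbf z$, with $\|\mathbf z\|_1=2$ and $|\mathbf z|\ge S^{-1/2}$. Thus $\mathbf z/|\mathbf z|\in\mathcal T$, and the two hulls are at distance at least $\frac12\sqrt{n/S}\ge\frac12$.

All inputs have norm at most $2\sqrt n$ with high probability. After appending a constant coordinate $\sqrt n$, the perceptron algorithm finds a separating hyperplane in $O(n)$ updates [32]. Each update costs $O(Mn)$ operations. ∎
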